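# A short proof of the controversity graph theorem for 2-Euclidean preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

An election is $d$-Euclidean if its voters and candidates can be placed in $\mathbb{R}^d$ so that every voter ranks the candidates by increasing distance. Dvořák, Pokorný, Knop and Slávik [AAMAS 2026] associated with each election its controversity graph. They proved that, for a 2-Euclidean election, this graph has maximum degree at most 2 and is connected whenever it contains a cycle. Their proof perturbs the embedding into general position and then analyses the convex hull of the voters. We give a short, self-contained proof that needs neither step: it sorts the normal vectors of the bisectors by angle and uses one linear inequality. The same inequality shows that the controversity graph of a 3-Euclidean election is planar.

## 1 Introduction

Euclidean preferences are among the best-known domain restrictions in voting theory [5]. They are easy to define but hard to recognize. Peters [8] showed that, for every fixed $d\ge 2$, the recognition problem is $\exists\mathbb{R}$-complete and no finite list of forbidden substructures characterizes the domain.

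An incomplete list of obstructions can still be very useful. Dvořák, Pokorný, Knop and Slávik [4] found a family of obstructions by recording which voters, and which pairs of voters, disagree with everybody else about some two candidates. This information forms the *controversity graph*. Their main structural result [4, Theorem 3.4] restricts the shape of this graph for 2-Euclidean elections, and the test based on it resolves 7128 of the 7743 PrefLib instances in their experiments. This note gives a simpler proof of that theorem.

### 1.1 Related Work

Bogomolnaia and Laslier [2] studied the dimension needed to represent all elections of a given size. Bulteau and Chen [3] determined how many candidates three voters can always accommodate in the plane. Escoffier, Spanjaard and Tydrichová [6] gave a partial recognition algorithm for 2-Euclidean elections, on which [4] improves.

The closest work is [4], which contains the only earlier proof of the theorem that we know of. That proof has three stages.

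1. Three perturbation lemmata produce a *nice* embedding, with no parallel bisectors and no three collinear voters [4, Theorem 2.2].
2. In a nice embedding, the vertices of the controversity graph lie on the boundary of the convex hull of the voters [4, Lemma 3.2].
3. Adjacent vertices are consecutive on this boundary [4, Lemma 3.3]. This is proved by contradiction, using a triangle that a bisector cuts off the hull.

Our ingredients are classical. It is standard that comparing the distances to two fixed points is a linear condition. Studying a planar point set through a rotating direction is the idea behind the allowable sequences of Goodman and Pollack [7], and behind the normal fan of a polygon [9, Chapter 7]. The geometric content of Proposition 4.1 is also familiar: the vertices of a polytope in an open half-space induce a connected subgraph, as in the usual proof of Balinski's theorem [1; 9, Chapter 3]. Our proof of the main theorem invokes none of these results.

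### 1.2 Our contribution

We prove [4, Theorem 3.4] in full, starting from an arbitrary 2-Euclidean embedding. Each vertex and each edge of the controversity graph comes with a bisector, and hence with a normal vector. The normals of the vertices point in distinct directions, so they are cyclically ordered. The normal of an edge provides a route between the normals of its two endpoints that avoids the directions of all other vertices. Hence the endpoints are neighbors in the cyclic order, and both assertions of the theorem follow at once. This argument replaces all three stages above.

As a supplement, we recover the convex hull picture of [4] for every embedding in every dimension. In dimension three this gives a planarity condition, a partial answer to the question in [4, Section 8] about extending the approach beyond the plane. We do not revisit the reduction rules or the ILP and QCP formulations of [4].

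### 1.3 Paper Organization

Section 2 contains the definitions and the one inequality that we use. The theorem is proved in Section 3. Section 4, which is not needed for that proof, treats higher dimensions. Section 5 lists open questions.

## 2 Preliminaries

An *election* $(C,V)$ consists of a finite set $C$ of candidates and a finite set $V$ of voters, where each voter $v$ has a strict linear order $\succ_v$ on $C$. A *$d$-Euclidean embedding* is an injective map $\gamma\colon C\cup V\to\mathbb{R}^d$ such that
$$a\succ_v b\ \Longrightarrow\ \|\gamma(v)-\gamma(a)\|<\|\gamma(v)-\gamma(b)\|$$
for all $v\in V$ and $a,b\in C$. The election is *$d$-Euclidean* if it has such an embedding. We write $\langle\cdot,\cdot\rangle$ for the standard inner product and $\Delta(G)$ for the maximum degree of a graph $G$.

**Definition 2.1** ([4]). A set $S\subseteq V$ is *controversial* if there are candidates $a,b$ such that $a\succ_v b$ for all $v\in S$ and $b\succ_v a$ for all $v\in V\setminus S$. The vertices of the *controversity graph* $\mathcal{CG}(C,V)$ are the voters $v$ for which $\{v\}$ is controversial. Two distinct vertices $u,v$ are adjacent when $\{u,v\}$ is controversial.

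Fix a $d$-Euclidean embedding $\gamma$. For each controversial set $S$, choose candidates $a,b$ as in the definition and put
$$n_S=\gamma(a)-\gamma(b).$$
This is a normal vector of the bisector of $\gamma(a)$ and $\gamma(b)$. We abbreviate $n_{\{v\}}$ to $n_v$.

**Observation 2.2.** *If $S$ is controversial, $u\in S$ and $x\in V\setminus S$, then*
$$\langle n_S,\ \gamma(u)-\gamma(x)\rangle>0 .$$

*Proof.* The function
$$p\mapsto\|p-\gamma(b)\|^2-\|p-\gamma(a)\|^2=2\langle n_S,p\rangle+\|\gamma(b)\|^2-\|\gamma(a)\|^2$$
is positive at $\gamma(u)$ and negative at $\gamma(x)$. Subtract the two values. $\square$

## 3 Cyclic Order of the Normals

**Theorem 3.1** ([4, Theorem 3.4]). *The controversity graph $G$ of a 2-Euclidean election satisfies $\Delta(G)\le 2$, and it is connected if it contains a cycle.*

*Proof.* We may assume that $G$ has at least three vertices, as otherwise both claims are trivial. Fix any 2-Euclidean embedding $\gamma$. For distinct vertices $u,x$ of $G$, define a closed ray and an open half-plane by
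$$R_x=\{t\,n_x\mid t\ge 0\},\qquad H_{u,x}=\{p\in\mathbb{R}^2\mid \langle p,\gamma(u)-\gamma(x)\rangle>0\}.$$
By Observation 2.2, applied to $\{x\}$ and to $S$,
$$H_{u,x}\text{ misses }R_x\text{, and contains }n_S\text{ for every controversial }S\text{ with }u\in S,\ x\notin S.\tag{$*$}$$
Taking $S=\{u\}$ gives $n_u\notin R_x$, so the rays are pairwise distinct. Order them counterclockwise around the origin. Let $Z$ be the cycle on the vertices of $G$ that joins vertices with consecutive rays.

Let $e=\{u,v\}$ be an edge of $G$ and let $x$ be any third vertex. By $(*)$, both $n_u$ and $n_e$ lie in the convex set $H_{u,x}$, so the segment between them misses $R_x$. Likewise, the segment from $n_e$ to $n_v$ lies in $H_{v,x}$ and misses $R_x$. Thus the polygonal path
$$n_u\ \longrightarrow\ n_e\ \longrightarrow\ n_v$$
leads from $R_u$ to $R_v$ without meeting any other ray. It follows that $R_u$ and $R_v$ are consecutive. Otherwise some four rays $R_u,R_x,R_v,R_y$ would occur in this cyclic order, and $R_x\cup R_y$ would separate $n_u$ from $n_v$.

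Hence $G$ is a spanning subgraph of the cycle $Z$. In particular $\Delta(G)\le 2$, and if $G$ contains a cycle, then $G=Z$ is connected. $\square$

The proof makes no general position assumption. Voters may be collinear, bisectors may be parallel, and $n_e$ may point in the same direction as $n_u$ or $n_v$.

## 4 Convex Hull in Any Dimension

Observation 2.2 holds in every dimension. It yields the following form of [4, Lemmata 3.2 and 3.3], in which the embedding need not be nice. A polytope that is a segment counts as its own edge.

**Proposition 4.1.** *Let $\gamma$ be a $d$-Euclidean embedding of $(C,V)$, and let $P=\operatorname{conv}(\gamma(V))$. If $v$ is a vertex of $\mathcal{CG}(C,V)$, then $\gamma(v)$ is a vertex of $P$. If $\{u,v\}$ is an edge of $\mathcal{CG}(C,V)$, then the segment from $\gamma(u)$ to $\gamma(v)$ is an edge of $P$.*

*Proof.* By Observation 2.2, $\gamma(v)$ is the unique maximizer of $\langle n_v,\cdot\rangle$ on $\gamma(V)$, so it is a vertex of $P$.

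Let $e=\{u,v\}$ be an edge, with its endpoints named so that $\langle n_e,\gamma(u)-\gamma(v)\rangle\ge0$. Put
$$m=n_e+t\,n_v,\qquad\text{where}\qquad t=\frac{\langle n_e,\gamma(u)-\gamma(v)\rangle}{\langle n_v,\gamma(v)-\gamma(u)\rangle}.$$
The denominator is positive by Observation 2.2, so $t\ge 0$. The choice of $t$ gives $\langle m,\gamma(u)\rangle=\langle m,\gamma(v)\rangle$. For every voter $x\notin e$, Observation 2.2 applied to $e$ and to $\{v\}$ gives $\langle m,\gamma(v)-\gamma(x)\rangle>0$. Thus the face of $P$ on which $\langle m,\cdot\rangle$ is maximal is the segment from $\gamma(u)$ to $\gamma(v)$. $\square$

**Corollary 4.2.** *The controversity graph of a 3-Euclidean election is planar.*

*Proof.* By Proposition 4.1, it is isomorphic to a subgraph of the graph of a convex polytope of dimension at most three. The graph of every such polytope is planar [9, Chapter 4]. $\square$

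**Example 4.3.** Take the six vertices of $K_{3,3}$ as voters. For each of the 15 sets $S$ that consist of a single vertex or form an edge, introduce two candidates $a_S,b_S$. All voters rank these 15 pairs as consecutive blocks in one common order, as in the construction for [4, Proposition 4.7]. Within the block of $S$, exactly the voters in $S$ prefer $a_S$ to $b_S$.

The controversial sets are the 15 chosen sets, their complements, $\emptyset$ and $V$. The complements have at least four elements, so the controversity graph is $K_{3,3}$. By Corollary 4.2, the election is not 3-Euclidean.

## 5 Conclusion

The controversity graph theorem of [4] follows from the angular order of the bisector normals, with no perturbation of the embedding and no use of the convex hull. In dimension three, the same inequality gives planarity as a necessary condition.

We have not run experiments, and it remains to be seen how often the planarity test refutes real-world elections. It would also be interesting to know what further efficiently testable conditions come from controversial sets of three or more voters, a question already raised in [4].

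## References

[1] M. L. Balinski. On the graph structure of convex polyhedra in $n$-space. *Pacific Journal of Mathematics* 11 (1961), 431–434.

[2] A. Bogomolnaia and J.-F. Laslier. Euclidean preferences. *Journal of Mathematical Economics* 43 (2007), 87–98.

[3] L. Bulteau and J. Chen. 2-Dimensional Euclidean preferences. arXiv:2205.14687, 2022.

[4] M. Dvořák, J. Pokorný, D. Knop and M. Slávik. Practical approach to 2-Euclidean preferences. In *Proceedings of AAMAS 2026*. arXiv:2502.07454. Statement numbers refer to the conference version.

[5] E. Elkind, M. Lackner and D. Peters. Preference restrictions in computational social choice: A survey. arXiv:2205.09092, 2022.

[6] B. Escoffier, O. Spanjaard and M. Tydrichová. Algorithmic recognition of 2-Euclidean preferences. In *Proceedings of ECAI 2023*.

[7] J. E. Goodman and R. Pollack. Allowable sequences and order types in discrete and computational geometry. In *New Trends in Discrete and Computational Geometry*, Springer, 1993.

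[8] D. Peters. Recognising multidimensional Euclidean preferences. In *Proceedings of AAAI 2017*. arXiv:1602.08109.

[9] G. M. Ziegler. *Lectures on Polytopes*. Graduate Texts in Mathematics 152, Springer, 1995.
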